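# Optimal Data Exponents for MDP Abstractions of Smooth Stochastic Systems with Shared Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the amount of data needed to abstract an unknown stochastic control system by a finite Markov decision process (MDP) grows as the precision $\varepsilon$ tends to zero. The system evolves on an $n$-dimensional cube and has finitely many inputs and an arbitrary unknown noise law. For each noise value it is $C^s$ in the state, with a known derivative bound. An experiment resets $r$ copies of the system and observes one transition of each under a common noise realization, so $r=1$ is ordinary sampling. Fix the horizon, and fix the error and failure probabilities below $1/2$. The worst-case number of experiments is then $\varepsilon^{-e+o(1)}$, where $e=n+\lambda$ for non-adaptive experiments and $e=\max\{n+n/s,\ n/2+\lambda\}$ for adaptive ones. If only a certified controller for one given property is required, then $e=\lambda$. Here $\lambda=\lambda(n,s,r)$ is the value of an explicit lattice-point problem and equals a least log canonical threshold. In particular, for $s\ge2$ and ordinary sampling, adaptivity lowers the exponent from $2n$ to $3n/2$, and this is optimal even for affine systems with random coefficients. With $n+1$ copies, the adaptive exponent is $n+n/s$.

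## 1. Introduction

Finite MDP abstractions reduce verification and synthesis for stochastic systems to finite computations [2]. When the dynamics and the noise law are unknown, the abstraction must be built from data, and the amount of data becomes a main obstacle. An abstraction of precision $\varepsilon$ has $N\asymp\varepsilon^{-n}$ states. Estimating each row of its transition matrix separately takes on the order of $N$ samples per row, or $\varepsilon^{-2n}$ in total.

Lavaei, Soudjani, Frazzoli and Zamani [1] study this problem for general systems $x(k+1)=f(x(k),\nu(k),\varsigma(k))$. They observe that their data requirement is exponential in $n$, and they leave more economical constructions for future work. Their scenario program also uses a resource whose value they do not examine: it evaluates the system at different states *under the same noise realization*. A simulator with a reusable seed provides such data, as do several copies of a plant exposed to one disturbance.

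Other data-driven abstractions treat linear systems with unknown noise [4], unknown nonlinear dynamics [5] and factored systems [6]; see the survey [3]. The closest to our setting is the work of Gracia and Lahijanian [7]. They assume that $f$ is Lipschitz for every noise value, sample every abstract state, and prove asymptotic optimality when the transition density is bounded. Zhang and Soudjani [8] derive asymptotic rates for kernel estimators of smooth transition densities. Shared noise is a classical tool in policy search [9] and parametric integration [10]. We know of no earlier work that determines the optimal data requirement of abstraction as a function of the smoothness and the amount of sharing.

We determine its exponent for every dimension $n$, every integer smoothness $s$ and every number $r$ of copies (Theorem 4.1). The result is a worst-case statement for systems that can be reset to chosen states, with all parameters other than $\varepsilon$ fixed. It has three parts.

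- **The rows need not be learned one by one.** If $s\ge2$, an adaptive scheme learns the whole $N\times N$ matrix from about $\sqrt N$ independent transitions per row on average. No transition density is assumed. Non-adaptive schemes with independent transitions need $N^{1-o(1)}$ per row.
- **Shared noise has an exact value.** One experiment determines the sampled map to precision $\varepsilon$ on a region of volume about $\varepsilon^{\lambda}$. In the worst case, no placement of the $r$ copies improves this exponent.
- **The lower bounds cover all schemes.** For $r=1$, the exponents $n$ (synthesis), $2n$ (non-adaptive abstraction) and $3n/2$ (adaptive abstraction) are already forced by affine dynamics with random coefficients.

Several ingredients are borrowed. The constructions use interpolation on lower sets [11], a set-valued recursion as in [7], a $\chi^2$-type identity test [13], and the multiplicative-weights potential argument of [12]. The hard systems adapt the hidden-direction Gaussians of [14, 15] and the random-sign argument of [16]. Our volume estimate follows the degeneration to monomial ideals in [17, 18] and rests on theorems of Demailly–Kollár [19] and Yomdin–Gromov [20]. All proofs are in the Appendix.

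## 2. Discrete-Time Stochastic Control Systems

### 2.1. Notation

We write $\mathbb N=\{0,1,\dots\}$, $\|\cdot\|$ for the maximum norm, and $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance. For $\alpha\in\mathbb N^n$, we put $|\alpha|=\sum_i\alpha_i$ and $x^\alpha=\prod_i x_i^{\alpha_i}$. Cardinality is denoted by $\#$. Constants $C$ may change from line to line. They never depend on $\varepsilon$ or on the unknown system.

### 2.2. Systems

A discrete-time stochastic control system (dt-SCS) $\Psi=(X,U,\varsigma,f)$ evolves by
$$x(k+1)=f(x(k),\nu(k),\varsigma(k)).$$
Here $X=[-1,1]^n$, the input set $U$ has $m$ elements, the $\varsigma(k)$ are i.i.d. in an arbitrary measurable space, and $f$ is measurable with values in $X$. Both $f$ and the law of $\varsigma$ are unknown.

**Assumption 1.** An integer $s\ge1$ and a number $B>0$ are known such that every map $f(\cdot,u,\varsigma)$ belongs to $\mathcal F$, the set of $C^s$ maps $g:X\to X$ with $\|\partial^\alpha g(x)\|\le B$ for all $x\in X$ and $1\le|\alpha|\le s$.

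These maps are Lipschitz with constant $L:=nB$.

### 2.3. Experiments

An *experiment of width $r$* selects $r$ pairs $(x_j,u_j)\in X\times U$. A fresh, unobserved $\varsigma$ is then drawn, and the $r$ successors $f(x_j,u_j,\varsigma)$ are returned.

A *scheme* is a measurable, possibly randomized procedure that performs at most $Q$ experiments. An *adaptive* scheme may choose each experiment using the outcomes of earlier ones. A *non-adaptive* scheme chooses all experiments in advance.

### 2.4. Finite Markov Decision Processes

A finite MDP $\hat\Psi=(\hat X,U,\hat{\mathsf T})$ consists of a finite set $\hat X\subset X$ and distributions $\hat{\mathsf T}(\cdot\mid\hat x,u)$ on $\hat X$, called its *rows*. It comes with a map $\Pi:X\to\hat X$ that selects its initial state.

The lower bounds allow any $\hat X$ and $\Pi$. For the constructions, fix a horizon $\mathcal T\ge1$ and let $\eta$ be the largest reciprocal of a positive integer with
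$$(L+8)\,\eta\sum_{k=0}^{\mathcal T}L^k\le\varepsilon. \tag{2.1}$$
Take $\hat X=\eta\mathbb Z^n\cap X$, so that $N:=\#\hat X\asymp\varepsilon^{-n}$. Let $\Pi:\mathbb R^n\to\hat X$ round each coordinate to a nearest grid value. Then $\|\Pi(y)-x\|\le\|y-x\|+\eta/2$ for all $x\in X$.

## 3. Closeness Guarantees

**Definition 3.1.** $\hat\Psi$ is an *$(\varepsilon,\delta)$-abstraction* of $\Psi$ if, for every $a\in X$ and every input sequence, the trajectories of $\Psi$ from $a$ and of $\hat\Psi$ from $\Pi(a)$ can be coupled so that
$$\mathbb P\Big\{\max_{0\le k\le\mathcal T}\|x(k)-\hat x(k)\|>\varepsilon\Big\}\le\delta .$$

This is the type of guarantee that a stochastic bisimulation function provides [1, Theorem 3.4]. We allow any coupling and any method of establishing it.

A *property* is a Borel set $\varphi\subset X^{\mathcal T+1}$. Its deflation $\varphi^\varepsilon$ consists of the trajectories at $\|\cdot\|$-distance at least $\varepsilon$ from $X^{\mathcal T+1}\setminus\varphi$. A controller $\pi$ chooses inputs from the observed states, and $\mathbb P^\pi_a$ denotes the closed-loop law from $a$.

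**Definition 3.2.** An *$(\varepsilon,\delta)$-certified controller* for $\varphi$ is a controller $\pi$ together with a function $v:X\to\mathbb R$ such that
$$\sup_{\pi'}\mathbb P_a^{\pi'}\{\varphi^\varepsilon\}-\delta\ \le\ v(a)\ \le\ \mathbb P_a^{\pi}\{\varphi\}\qquad\text{for all }a\in X .$$

For grid histories $\mathbf y=(y_0,\dots,y_k)$, put $W_{\mathcal T}=\mathbf 1_{\varphi^\eta}$ and
$$W_k(\mathbf y)=\max_{u\in U}\ \sum_{y\in\hat X}\hat{\mathsf T}(y\mid y_k,u)\min_{y'\in\hat X,\ \|y'-y\|\le(L+4)\eta}W_{k+1}(\mathbf y,y'). \tag{3.1}$$
Both guarantees follow from a one-step condition.

**Lemma 3.3.** *Suppose that for each $\hat x\in\hat X$ and $u\in U$, the noise $\varsigma$ can be coupled with some $Y\sim\hat{\mathsf T}(\cdot\mid\hat x,u)$ so that*
$$\mathbb P\{\|Y-f(\hat x,u,\varsigma)\|>3\eta\}\le\gamma. \tag{3.2}$$
*Then the following hold for all $\varphi$ and $a$.*

1. *$\hat\Psi$ is an $(\varepsilon,\mathcal T\gamma)$-abstraction.*
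2. *$W_0(\Pi a)\ge\sup_{\pi'}\mathbb P^{\pi'}_a\{\varphi^\varepsilon\}-\mathcal T\gamma$.*
3. *If $\pi$ rounds the observed states by $\Pi$ and applies an input attaining the maximum in (3.1) to within $\gamma'$, then $\mathbb P_a^\pi\{\varphi\}\ge W_0(\Pi a)-\mathcal T(\gamma+\gamma')$.*

> **Problem 3.4.** Fix $n,m,s,B,r,\mathcal T$ and $\delta,\beta\in(0,1/2)$. A scheme must succeed with probability at least $1-\beta$ on every dt-SCS satisfying Assumption 1. Determine the growth, as $\varepsilon\to0$, of the least number of experiments
>
> - $Q_{\rm na}$ with which a non-adaptive scheme returns an $(\varepsilon,\delta)$-abstraction;
> - $Q_{\rm ad}$ with which an adaptive scheme does so;
> - $Q_{\rm syn}$ with which, for each property given in advance, an adaptive scheme returns an $(\varepsilon,\delta)$-certified controller.

## 4. Optimal Data Exponents

For $w\in[1/s,\infty)^n$, let $\mathcal A_w=\{\alpha\in\mathbb N^n:\langle w,\alpha\rangle<1\}$. Define
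$$\lambda=\lambda(n,s,r):=\min\big\{w_1+\dots+w_n:\ w\in[1/s,\infty)^n,\ \#\mathcal A_w\le r\big\}. \tag{4.1}$$
The minimum exists because the feasible set is closed and contains $(1,\dots,1)$.

**Theorem 4.1.** *In the setting of Problem 3.4, as $\varepsilon\to0$,*
$$Q_{\rm syn}=\varepsilon^{-\lambda+o(1)},\qquad Q_{\rm na}=\varepsilon^{-(n+\lambda)+o(1)},\qquad Q_{\rm ad}=\varepsilon^{-\max\{n+n/s,\ n/2+\lambda\}+o(1)} .$$
*The upper bounds lose at most a factor $C\ln^2(1/\varepsilon)$. The one for $Q_{\rm syn}$ is attained by a non-adaptive scheme.*

**Lemma 4.2.**

1. *$n/s\le\lambda\le n$, and $\lambda=n$ if $r=1$ or $s=1$.*
2. *If $s\ge2$ and $r\le n+1$, then $\lambda=n-(r-1)/2$.*
3. *$\lambda\ge n\,(n!\,r)^{-1/n}$. Moreover, $\lambda\le n/p$ for every integer $1\le p\le s$ with $r\ge\binom{n+p-1}{n}$.*

Thus for $s=1$ neither sharing nor adaptivity improves any exponent. For $s\ge2$, each of the first $n$ additional copies removes half a dimension from $\lambda$. With $n+1$ copies, the adaptive exponent has reached its least value $n+n/s$.

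**Remark 4.3.** The log canonical threshold of an ideal with generators $P=(P_1,\dots,P_l)$ is the supremum of those $c$ for which $|P|^{-2c}$ is integrable near $0\in\mathbb C^n$. Among ideals of codimension at most $r$ that contain all monomials of degree $s$, the least threshold is $\lambda$. Step 1 in the proof of Lemma 6.1 gives one inequality. For the other, take $w$ optimal in (4.1). The monomials outside $\mathcal A_w$ are at most $t$ on the polydisc with radii $t^{w_i}$, whose volume is of order $t^{2\lambda}$. In this language, the lower bound in Lemma 4.2(3) is the inequality of [17].

## 5. Data-Driven Construction of Finite MDPs

The $r$ successors in one experiment are values of a single smooth map, so they can be interpolated.

**Lemma 5.1.** *For $\zeta\in(0,1)$, the cube $X$ can be split into at most $C\zeta^{-\lambda}$ boxes, each containing at most $r$ nodes, with the following property. From the values of any $g\in\mathcal F$ at the nodes of a box, one can compute a function $Ig$ with $\|Ig-g\|\le\zeta$ on that box.*

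We assign each grid point to one box containing it. We write $If(\hat x,u,\varsigma)$ for the interpolant of $f(\cdot,u,\varsigma)$ evaluated at $\hat x$. One experiment yields this value at every grid point of a box.

### 5.1. Non-Adaptive Construction

Take $\zeta=\eta$ and perform $M$ experiments for each box and each input. Let $\hat{\mathsf T}(\cdot\mid\hat x,u)$ be the empirical distribution of $\Pi(If(\hat x,u,\varsigma))$.

**Theorem 5.2.** *Under Assumption 1, each of the following holds with probability at least $1-\beta$.*

1. *If $M\ge\frac{\mathcal T^2}{2\delta^2}\ln\frac{mN2^N}{\beta}$, then (3.2) holds with $\gamma=\delta/\mathcal T$.*
2. *Let $\varphi$ be fixed in advance and $M\ge\frac{8\mathcal T^4}{\delta^2}\ln\frac{2m\mathcal TN^{\mathcal T}}{\beta}$. Then the maximizing inputs in (3.1), together with $v(a)=W_0(\Pi a)-3\delta/4$, form an $(\varepsilon,\delta)$-certified controller.*

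*Consequently, $Q_{\rm na}\le C\varepsilon^{-n-\lambda}$ and $Q_{\rm syn}\le C\varepsilon^{-\lambda}\ln(1/\varepsilon)$.*

### 5.2. Adaptive Construction

All rows for one input are generated by one distribution over smooth maps. We maintain a guess for that distribution and use it to predict rows. Checking a prediction costs about $\sqrt N$ experiments. Correcting one may cost up to $N$, but each correction improves the guess in proportion to its cost, and the total improvement is bounded by the entropy of $\mathcal F$.

We state the argument in general form. Consider at most $N$ unknown distributions $p_i$ on $N$ points, divided into $S$ nonempty groups. An experiment on a group returns one sample from each of its distributions. Samples may be dependent within an experiment, but they are independent of earlier experiments.

Suppose we know a finite set $\mathcal G$ with $\ln\#\mathcal G\le H$, where $H\ge1$, and distributions $\mathsf K_i(\cdot\mid g)$ for $g\in\mathcal G$. Suppose also that for some unknown distribution $\mu$ on $\mathcal G$, the mixtures $\tilde p_i=\sum_g\mu(g)\mathsf K_i(\cdot\mid g)$ satisfy
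$$|\tilde p_i(j)-p_i(j)|\le\tfrac{\gamma}{100}\,p_i(j)\qquad\text{for all }i,j. \tag{5.1}$$
Put $\mathcal L=\ln(NH/(\gamma\beta))$. The *levels* are $R=\sqrt N,\sqrt N/2,\dots$, down to the one in $(\gamma/8,\gamma/4]$. Let $\Lambda$ be their number.

**Algorithm 1.** Start with $\hat\mu$ uniform on $\mathcal G$. The current prediction for row $i$ is $q_i=\sum_g\hat\mu(g)\mathsf K_i(\cdot\mid g)$. When one row is under discussion, we drop $i$, write $p_j,q_j$ for the entries, and set
$$\omega_j=q_j+1/N,\qquad\Delta=\sum_j(p_j-q_j)^2/\omega_j .$$
Visit the groups in turn.

1. *Test.* Use $O(\sqrt N\gamma^{-2}\mathcal L)$ fresh experiments to test, for every row of the group, $\Delta\le\gamma^2/2$ against $\Delta\ge\gamma^2$. The test is given in the proof. If all rows pass, store their predictions as final estimates and go to the next group.
2. *Search.* Otherwise choose a failing row. At each successive level $R$, form its empirical distribution $\hat p$ from $\lceil CN\mathcal L/(\gamma R)\rceil$ fresh experiments, and put $\mathcal J=\{j:|\hat p_j-q_j|\ge\frac34R\omega_j\}$. Stop when
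$$\sum_{j\in\mathcal J}|\hat p_j-q_j|\ge\frac{3\gamma^2}{32\Lambda R}. \tag{5.2}$$
3. *Update.* Multiply $\hat\mu(g)$ by $\exp\big(\frac\gamma{44}\sum_{j\in\mathcal J}\operatorname{sign}(\hat p_j-q_j)\,\mathsf K(j\mid g)\big)$, normalize, and return to Step 1.

If a search does not stop, or the budget below is exhausted, the output is arbitrary.

**Lemma 5.3.** *Let $\gamma,\beta\in(0,1/2)$ and assume (5.1). For an absolute constant $C$, Algorithm 1 with a budget of*
$$C\gamma^{-5}\big(S\sqrt N+NH\big)\mathcal L^2$$
*experiments estimates all $p_i$ to total variation distance $\gamma$, with probability at least $1-\beta$.*

**Theorem 5.4.** *Under Assumption 1, an adaptive scheme with at most*
$$C\big(\varepsilon^{-n/2-\lambda}+\varepsilon^{-n-n/s}\big)\ln^2(1/\varepsilon)$$
*experiments, for $\varepsilon\le1/2$, returns a finite MDP that satisfies (3.2) with $\gamma=\delta/\mathcal T$, with probability at least $1-\beta$.*

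**Remark 5.5.** By Lemma 3.3, the MDPs of Theorems 5.2(1) and 5.4 are $(\varepsilon,\delta)$-abstractions. They also yield $(\varepsilon,2\delta)$-certified controllers for all properties simultaneously, without further data. These controllers do not measure the noise.

## 6. Lower Bounds on the Number of Experiments

The nodes in Lemma 5.1 are axis-aligned. The next lemma is used to show that rotated, curved or multiscale arrangements cannot give a better exponent. Let $\phi(x)=(x^\alpha)_{|\alpha|<s}\in\mathbb R^D$.

**Lemma 6.1.** *For each $c\in(0,\lambda)$ there is a constant $C$ such that, for all $x_0\in X$, all $t\in(0,1)$ and all subspaces $V\subset\mathbb R^D$ of dimension at most $r$,*
$$\operatorname{vol}\big\{x\in\mathbb R^n:\ \|x-x_0\|\le t^{1/s},\ \operatorname{dist}(\phi(x),V)\le t\big\}\le Ct^{c}.$$

Our main hard system draws a Gaussian random smooth map, conditioned to send a hidden state $x^*$ into a finely striped set. The conditioning is practically invisible unless an experiment determines the value at $x^*$ almost to the width of a stripe. Lemma 6.1 bounds the set of hidden states for which one experiment can do this.

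**Theorem 6.2.** *In the setting of Problem 3.4, as $\varepsilon\to0$,*
$$Q_{\rm syn}\ge\varepsilon^{-\lambda+o(1)},\quad Q_{\rm na}\ge\varepsilon^{-n-\lambda+o(1)},\quad Q_{\rm ad}\ge\varepsilon^{-n/2-\lambda+o(1)},\quad Q_{\rm ad}\ge\varepsilon^{-n-n/s}/C .$$
*For $r=1$, the first three bounds hold even if $f$ is known to be affine in the state.*

## 7. Case Study

Consider planar systems with $s=3$. Theorem 4.1 gives the following exponents.

| width $r$ | 1 | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|---|
| certified controller | 2 | 3/2 | 1 | 1 | 5/6 | 2/3 |
| abstraction, non-adaptive | 4 | 7/2 | 3 | 3 | 17/6 | 8/3 |
| abstraction, adaptive | 3 | 8/3 | 8/3 | 8/3 | 8/3 | 8/3 |

Lemma 4.2 covers every column except $r=4$ and $r=5$. Suppose $w_1\le w_2$ and $w_1+w_2<1$. Then $\mathcal A_w$ contains the exponents of $1,x_1,x_2,x_1^2,x_1x_2$, so four copies give the same exponents as three.

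With five copies, $x_1^3$ and $x_2^2$ must be excluded. This forces $w\ge(1/3,1/2)$, and $w=(1/3,1/2)$ is feasible. The resulting boxes have sides of order $\varepsilon^{1/3}$ and $\varepsilon^{1/2}$, although Assumption 1 treats the two coordinates alike.

## 8. Discussion

We have determined the worst-case data exponents of abstraction and of certified synthesis under Assumption 1. The results have the following limits.

- They count experiments, not computation. Algorithm 1 maintains weights on a very large net, and the constants depend on the dimension and the horizon.
- The hard systems have non-additive noise, and the hard property for synthesis depends on $\varepsilon$. Additive noise or simple properties may allow fewer experiments.
- The $r$ states of an experiment are chosen together. If a noise realization could be reused after some of its outcomes have been seen, our proof of the bound $n/2+\lambda$ would no longer apply for $r\ge2$.

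The exponent in this sequential model and the sharp dependence on $\delta$ remain open.

## References

[1] A. Lavaei, S. Soudjani, E. Frazzoli, M. Zamani. Constructing MDP abstractions using data with formal guarantees. arXiv:2206.14402, 2022.

[2] A. Lavaei, S. Soudjani, A. Abate, M. Zamani. Automated verification and synthesis of stochastic hybrid systems: A survey. *Automatica* 146, 2022.

[3] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati, A. Lavaei. Data-driven formal methods for complex dynamical systems: A survey. arXiv:2607.27908, 2026.

[4] T. Badings et al. Robust control for dynamical systems with non-Gaussian noise via formal abstractions. *J. Artif. Intell. Res.* 76, 2023.

[5] M. Nazeri, T. Badings, A.-K. Schmuck, S. Soudjani, A. Abate. Data-driven abstraction and synthesis for stochastic systems with unknown dynamics. arXiv:2508.15543, 2025.

[6] M. Nazeri, F. B. Mathiesen, S. Soudjani, A. Abate. Data-driven factored abstractions of stochastic systems. arXiv:2611.24663, 2026.

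[7] I. Gracia, M. Lahijanian. Asymptotically optimal control synthesis for unknown stochastic systems via interval set-valued MDP abstraction. arXiv:2612.20254, 2026.

[8] Z. Zhang, S. Soudjani. Non-parametric formal synthesis of unknown stochastic systems: Asymptotic convergence guarantees. arXiv:2609.06206, 2026.

[9] A. Ng, M. Jordan. PEGASUS: A policy search method for large MDPs and POMDPs. *UAI*, 2000.

[10] S. Heinrich, E. Sindambiwe. Monte Carlo complexity of parametric integration. *J. Complexity* 15, 1999.

[11] N. Dyn, M. Floater. Multivariate polynomial interpolation on lower sets. *J. Approx. Theory* 177, 2014.

[12] M. Hardt, G. Rothblum. A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*, 2010.

[13] J. Acharya, C. Daskalakis, G. Kamath. Optimal testing for properties of distributions. *NeurIPS*, 2015.

[14] I. Diakonikolas, D. Kane, A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

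[15] J. Bruna, O. Regev, M. J. Song, Y. Tang. Continuous LWE. *STOC*, 2021.

[16] L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory* 54, 2008.

[17] T. de Fernex, L. Ein, M. Mustață. Multiplicities and log canonical threshold. *J. Algebraic Geom.* 13, 2004.

[18] J. Howald. Multiplier ideals of monomial ideals. *Trans. Amer. Math. Soc.* 353, 2001.

[19] J.-P. Demailly, J. Kollár. Semi-continuity of complex singularity exponents and Kähler–Einstein metrics on Fano orbifolds. *Ann. Sci. École Norm. Sup.* 34, 2001.

[20] G. Binyamini, D. Novikov. The Yomdin–Gromov algebraic lemma revisited. *Arnold Math. J.* 7, 2021.

[21] A. van der Vaart, J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

[22] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Springer, 1983.

## 9. Appendix

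**Proof of Lemma 3.3.** In each part we build a grid trajectory $\mathbf y$ with $y_0=\Pi a$ alongside the true trajectory $\mathbf x$. At time $k$, draw $(\varsigma(k),Y_k)$ from the coupling (3.2) for $(y_k,\nu(k))$. Call the step *good* if $\|Y_k-f(y_k,\nu(k),\varsigma(k))\|\le3\eta$. Put $d_k=\|x(k)-y_k\|$, so that $d_0\le\eta/2$.

(1) Set $y_{k+1}=Y_k$. Then $\mathbf y$ is a trajectory of $\hat\Psi$, and $d_{k+1}\le Ld_k+3\eta$ at good steps. All steps are good with probability at least $1-\mathcal T\gamma$, so (2.1) gives the claim.

(2) Let $\pi'$ choose the inputs, and let $y_{k+1}$ attain the inner minimum in (3.1) for $y=Y_k$. Then $W_k(y_0,\dots,y_k)$ is a supermartingale, so $\mathbb P\{\mathbf y\in\varphi^\eta\}\le W_0(\Pi a)$. At good steps, $d_{k+1}\le Ld_k+(L+7)\eta$. If all steps are good, (2.1) gives $\|\mathbf x-\mathbf y\|\le\varepsilon-\eta$. In that case $\mathbf x\in\varphi^\varepsilon$ implies $\mathbf y\in\varphi^\eta$.

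(3) Set $y_k=\Pi x(k)$. At a good step, $\|y_{k+1}-Y_k\|\le\eta/2+L\eta/2+3\eta\le(L+4)\eta$. Since $0\le W_{k+1}\le1$, the conditional expectation of $W_{k+1}$ is at least $W_k-\gamma'-\gamma$. Finally, $\mathbf y\in\varphi^\eta$ implies $\mathbf x\in\varphi$. ∎

**Proof of Lemma 4.2.** The bounds $n/s\le\lambda\le n$ are immediate.

Let $w$ be feasible, and let $a_i$ count the positive multiples of the $i$th unit vector in $\mathcal A_w$. Then $\sum_ia_i\le r-1$ and $w_i\ge1/(a_i+1)\ge1-a_i/2$. Hence $\lambda\ge n-(r-1)/2$, which completes (1). For (2), equality is attained by taking $r-1$ weights equal to $1/2$ and the others equal to $1$.

For (3), the cubes $\alpha+[0,1)^n$ with $\alpha\in\mathcal A_w$ cover the simplex $\{\xi\ge0:\langle w,\xi\rangle<1\}$. Hence $r\ge1/(n!\prod_iw_i)$, and the arithmetic–geometric mean inequality gives the lower bound. For the upper bound, take all $w_i=1/p$. ∎

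**Proof of Lemma 5.1.** Let $w$ attain (4.1), and let $t\in(0,1)$. Split the $i$th edge of $X$ into $\lceil t^{-w_i}\rceil$ equal parts. This gives at most $2^nt^{-\lambda}$ boxes, with sides at most $2t^{w_i}$.

Rescale a box to $[0,1]^n$, with coordinates $\xi$, and take the nodes $\alpha/s$ for $\alpha\in\mathcal A_w$. They lie in the box because $|\alpha|<s$ on $\mathcal A_w$.

The set $\mathcal A_w$ is closed under decreasing coordinates. So the polynomials $\prod_i\binom{s\xi_i}{\alpha_i}$, $\alpha\in\mathcal A_w$, form a basis of $E=\operatorname{span}\{\xi^\alpha:\alpha\in\mathcal A_w\}$. Their evaluation matrix at the nodes is triangular with unit diagonal. Interpolation is therefore a projection $I$ onto $E$, with norm independent of $t$.

After rescaling, $\|\partial^\alpha g\|\le2^sBt$ for all $\alpha\notin\mathcal A_w$ with $|\alpha|\le s$. This includes every $\alpha$ with $|\alpha|=s$. By Taylor's theorem, each component of $g$ is within $Ct$ of $E$, so $\|Ig-g\|\le Ct$. Take $t=\zeta/C$ with $C\ge1$. ∎

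**Proof of Theorem 5.2.** Let $\mathsf T^\circ(\cdot\mid\hat x,u)$ be the exact law of $\Pi(If(\hat x,u,\varsigma))$. It satisfies (3.2) with $\gamma=0$.

(1) Apply Hoeffding's inequality to all $2^N$ subsets of $\hat X$ in all $mN$ rows. With probability at least $1-\beta$, each row of $\hat{\mathsf T}$ is within total variation distance $\delta/\mathcal T$ of the corresponding row of $\mathsf T^\circ$. A maximal coupling gives (3.2).

(2) Let $W^\circ$ solve (3.1) with $\mathsf T^\circ$, and put $\gamma_0=\delta/(4\mathcal T^2)$. For a given history, the inner minimum of $W^\circ_{k+1}$ is a non-random function of $y$ with values in $[0,1]$. There are at most $m\mathcal TN^{\mathcal T}$ pairs of a history and an input. By Hoeffding's inequality, with probability at least $1-\beta$ all the corresponding empirical means are within $\gamma_0$ of the exact means.

By backward induction, the sums in (3.1) for $W_k$ and $W_k^\circ$ then differ by at most $(\mathcal T-k)\gamma_0$. The computed inputs thus attain the maximum for $W^\circ$ to within $2\mathcal T\gamma_0$. Lemma 3.3(3) gives $\mathbb P_a^\pi\{\varphi\}\ge W_0^\circ(\Pi a)-\delta/2$.

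Since $|W_0-W^\circ_0|\le\delta/4$, we also have $W^\circ_0(\Pi a)-\delta\le v(a)\le W_0^\circ(\Pi a)-\delta/2$. Lemma 3.3(2) completes the proof. ∎

**Proof of Lemma 5.3.**

*Step 1: the test.* Write $\langle a,b\rangle_\omega=\sum_ja_jb_j/\omega_j$. Let $p+e$ and $p+e'$ be independent empirical distributions of $M$ samples each. The statistic
$$Z=\langle p+e-q,\ p+e'-q\rangle_\omega=\Delta+\langle p-q,e\rangle_\omega+\langle p-q,e'\rangle_\omega+\langle e,e'\rangle_\omega$$
is computable from the data. Its last three terms are centered and uncorrelated.

For a fixed vector $a$, we have $\mathbb E\langle a,e\rangle_\omega^2\le M^{-1}\sum_jp_ja_j^2/\omega_j^2$. Put $\Gamma^2=\sum_jp_j^2/\omega_j^2$. Then
$$\operatorname{Var}Z\le2\Delta\Gamma/M+\Gamma^2/M^2,\qquad\Gamma^2\le2N+2N\Delta .$$
For $M\ge C_1\sqrt N/\gamma^2$, it follows that $\Gamma/M\le(2/C_1)\max\{\Delta,\gamma^2\}$. If $C_1$ is large, Chebyshev's inequality gives, with probability at least $3/4$,
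$$|Z-\Delta|\le\tfrac15\max\{\Delta,\gamma^2\}. \tag{9.1}$$

A row passes if the median of $\lceil C\mathcal L\rceil$ independent copies of $Z$ is at most $3\gamma^2/4$. The median satisfies (9.1) for every row of the group, except with probability $Ne^{-C'\mathcal L}$. Here $C'$ can be made arbitrarily large by increasing $C$.

On this event, a failing row has $\Delta>\gamma^2/2$, and a passing row has $\Delta<\gamma^2$. Since $\sum_j\omega_j=2$, a passing row satisfies $\frac12\sum_j|p_j-q_j|\le\frac12\sqrt{2\Delta}\le\gamma$.

*Step 2: the search stops.* Let $\Delta>\gamma^2/2$ and $\rho_j=|p_j-q_j|/\omega_j$. We claim that some level satisfies
$$\sum_{j:\ \rho_j\ge R}|p_j-q_j|\ge\frac{\gamma^2}{8\Lambda R}. \tag{9.2}$$
If some $\rho_j\ge\sqrt N$, this holds for $R=\sqrt N$, because $\omega_j\ge1/N$. Otherwise, the indices with $\rho_j$ below the last level contribute at most $\gamma^2/8$ to $\Delta=\sum_j\rho_j|p_j-q_j|$. So for some level, the indices with $R\le\rho_j<2R$ contribute at least $\gamma^2/(4\Lambda)$. This gives (9.2).

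At any level, put $t_j=\max\{|p_j-q_j|,R\omega_j\}$. Then $t_j\ge R/N$, $q_j\le8t_j/\gamma$ and $p_j\le9t_j/\gamma$. With $M$ samples, Bernstein's inequality bounds the probability that $|\hat p_j-p_j|>t_j/4$ by $2\exp(-M\gamma t_j/300)$. Hence, except with probability $2Ne^{-C'\mathcal L}$,
$$|\hat p_j-p_j|\le t_j/4\qquad\text{for all }j. \tag{9.3}$$
Write $d_j=|\hat p_j-q_j|$. Under (9.3), every $j$ with $\rho_j\ge R$ has $d_j\ge\frac34|p_j-q_j|$ and belongs to $\mathcal J$. Thus (9.2) implies (5.2), and the search stops.

*Step 3: progress.* Let $R$ be the level at which it stops. For $j\in\mathcal J$ we have $t_j\le\frac43d_j$. This follows from Step 2 if $\rho_j\ge R$, and from the definition of $\mathcal J$ otherwise. Therefore
$$|\hat p_j-p_j|\le d_j/3,\qquad p_j\le12d_j/\gamma,\qquad q_j\le11d_j/\gamma .$$
Together with (5.1), this gives $\operatorname{sign}(\hat p_j-q_j)(\tilde p_j-q_j)\ge d_j/2$.

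Put $\vartheta_j=\frac\gamma{44}\operatorname{sign}(\hat p_j-q_j)\mathbf 1_{j\in\mathcal J}$ and $\chi(g)=\sum_j\vartheta_j\mathsf K(j\mid g)$. The update decreases the relative entropy $\mathrm{KL}(\mu\,\|\,\hat\mu)$ by
$$\mathbb E_\mu\chi-\ln\mathbb E_{\hat\mu}e^{\chi}\ \ge\ \sum_j\vartheta_j(\tilde p_j-q_j)-\sum_jq_j\vartheta_j^2\ \ge\ \frac{\gamma}{176}\sum_{j\in\mathcal J}d_j\ \ge\ \frac{\gamma^3}{2000\Lambda R}.$$
The first inequality uses $e^x\le1+x+x^2$ for $|x|\le1$ and Jensen's inequality. The relative entropy is nonnegative and initially at most $H$. Hence
$$\sum_{\text{updates}}1/R\le2000\,\Lambda H/\gamma^3. \tag{9.4}$$

*Step 4: cost and confidence.* The sample sizes within a search grow geometrically, and $N/R\ge\sqrt N$. So an update at level $R$, together with the test preceding it, costs at most $CN\mathcal L/(\gamma^2R)$. There are $S$ further tests, one closing each group. Since $\Lambda\le C\mathcal L$, (9.4) gives the stated budget.

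Up to the first violation of (9.1) by a median, or of (9.3), the number of tests and search levels is bounded by a fixed polynomial in $NH/\gamma$. This follows from (9.4), $R\le\sqrt N$ and $S\le N$. Each of these steps uses fresh data. For large $C'$, a union bound shows that a violation occurs with probability at most $\beta$. ∎

**Proof of Theorem 5.4.** Treat each input $u$ separately, with failure probability $\beta/m$. Put
$$\gamma=\frac{\delta}{2\mathcal T},\qquad\eta'=\frac{\eta}{\ln(n/\gamma)},\qquad\zeta=\frac{\gamma\eta'}{400n}.$$
Let $\theta$ be a random vector, generated afresh by the scheme, with density proportional to $\exp(-\sum_i|\theta_i|/\eta')$. Then $\mathbb P\{\|\theta\|>\eta\}\le\gamma$.

Let $p_{\hat x}$ be the law of $\Pi(If(\hat x,u,\varsigma)+\theta)$. These rows satisfy (3.2) with this $\gamma$. They are sampled in $S\le C\varepsilon^{-\lambda}$ groups, given by the boxes of Lemma 5.1.

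By the Kolmogorov–Tikhomirov entropy bound [21, Theorem 2.7.1], $\mathcal F$ has a $\zeta$-net $\mathcal G$ in the uniform norm with $\ln\#\mathcal G\le C\zeta^{-n/s}$. Let $\mathsf K_{\hat x}(\cdot\mid g)$ be the law of $\Pi(g(\hat x)+\theta)$. Let $\mu$ be the law of the first $g\in\mathcal G$ within $\zeta$ of $f(\cdot,u,\varsigma)$.

For this $g$, we have $\|g(\hat x)-If(\hat x,u,\varsigma)\|\le2\zeta$. A shift of that size changes the density of $\theta$ by a factor between $e^{-\gamma/200}$ and $e^{\gamma/200}$. Averaging over $\varsigma$ gives (5.1).

Lemma 5.3 now estimates every row to distance $\gamma$ within the claimed budget. A maximal coupling gives (3.2) with right-hand side $2\gamma=\delta/\mathcal T$. ∎

**Proof of Lemma 6.1.** We use two published results.

**(DK)** *Let $P^{(j)}$ be tuples of polynomials on $\mathbb C^n$, of fixed length and bounded degree, converging coefficientwise to $P\not\equiv0$. Suppose $|P|^{-2c'}$ is integrable near a compact set for some $c'>c>0$. Then $|P^{(j)}|^{-2c}\to|P|^{-2c}$ in $L^1$ on a neighborhood of that set.*

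This is [19, Theorem 0.2(2)] for the plurisubharmonic functions $\ln|P^{(j)}|$. They converge to $\ln|P|$ in $L^1_{\rm loc}$, by pointwise convergence and the compactness theorem for subharmonic functions [22, Theorem 4.1.9].

**(YG)** [20] *For all $n,d,J$ there is a constant $C$ with the following property. Every nonempty set $Z=\{x\in(-1,1)^n:F(x)<0\}$, with $F$ a real polynomial of degree at most $d$, is covered by the images of at most $C$ maps $(0,1)^n\to Z$ of class $C^J$ whose derivatives up to order $J$ are bounded by $C$.*

Let $\mathcal P$ be the family of tuples consisting of all monomials of degree $s$ and the polynomials $\langle e,\phi\rangle$, where $e$ runs through an orthonormal system of at least $D-r$ vectors in $\mathbb R^D$. This family is a finite union of compact sets.

We have $\phi(x-x_0)=A\phi(x)$ for a matrix $A$ that is bounded uniformly in $x_0\in X$. Translate $x_0$ to the origin and choose an orthonormal basis of $(AV)^\perp$. The set in the lemma then lies in $\{x\in(-1,1)^n:|P(x)|<Ct\}$ for some $P\in\mathcal P$. It therefore suffices to prove, for every $c\in(0,\lambda)$ and all small $t$, that
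$$\operatorname{vol}Z\le Ct^c,\qquad Z:=\{x\in(-1,1)^n:|P(x)|<t\}, \tag{9.5}$$
uniformly in $P\in\mathcal P$.

*Step 1: for each $P\in\mathcal P$ and $c<\lambda$, the function $|P|^{-2c}$ is locally integrable on $\mathbb C^n$.* Only the origin matters, since $P$ contains every $z_i^s$.

Give $z_i$ the weight $s^{i-1}$. Monomials of degree below $s$ then have distinct weights. Apply Gaussian elimination to the entries of degree below $s$, so that their lowest-weight terms are distinct monomials with coefficient one. This changes $|P|$ by a factor bounded above and below.

Substitute $z_i\mapsto\theta^{s^{i-1}}z_i$ and divide each entry by its lowest power of $\theta$. The resulting tuple $P^\theta$ converges, as $\theta\to0$, to $P^0=(z^\alpha)_{\alpha\in\mathcal E}$. The set $\mathcal E$ contains all $\alpha$ with $|\alpha|=s$ and omits at most $r$ of those with $|\alpha|<s$.

We claim that $|P^0|^{-2c}$ is integrable near $0$ for all $c<\lambda$. This is clear if $0\in\mathcal E$. Otherwise, for $z$ with all $0<|z_i|<1$, put
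$$b=\max_{\alpha\in\mathcal E}|z^\alpha|<1,\qquad w_i=\ln|z_i|/\ln b .$$
Then $\langle w,\alpha\rangle\ge1$ on $\mathcal E$. Hence $w_i\ge1/s$ and $\#\mathcal A_w\le r$, so $\sum_iw_i\ge\lambda$. It follows that $\prod_i|z_i|\le b^\lambda\le|P^0(z)|^\lambda$. Thus $|P^0|^{-2c}\le\prod_i|z_i|^{-2c/\lambda}$, which is integrable near $0$.

By (DK), for each $c<\lambda$ the function $|P^\theta|^{-2c}$ is integrable near $0$ for some $\theta>0$. Undoing the substitution proves the assertion of Step 1.

*Step 2: a uniform complex bound.* Let $\mathbb D$ be the closed polydisc of radius $2$. By Step 1, (DK) and the compactness of $\mathcal P$, the integrals $\int_{\mathbb D}|P|^{-2c}$ are bounded on $\mathcal P$. Markov's inequality gives
$$\operatorname{vol}_{2n}\{z\in\mathbb D:|P(z)|\le t\}\le Ct^{2c}. \tag{9.6}$$

*Step 3: from complex to real volume.* Fix $J\ge2$ and put $\rho=t^{1/J}$. Suppose $Z$ is nonempty. By (YG) and the area formula, one of the covering maps $\chi$ has a point $\xi_0$ with
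$$|\det D\chi(\xi_0)|\ge\operatorname{vol}(Z)/C .$$
Let $\Theta$ be the Taylor polynomial of $\chi$ at $\xi_0$ of degree $J-1$.

For $\rho<1/2$, there is a cube of side $\rho$ in $(0,1)^n$ with vertex $\xi_0$. On this cube $|\Theta-\chi|\le Ct$, and hence $|P\circ\Theta|\le Ct$. The entries of $P\circ\Theta$ have bounded degree. By rescaling and the equivalence of norms on such polynomials, $|P\circ\Theta|\le Ct$ also holds on the complex polydisc $\mathbb D'$ with center $\xi_0$ and radius $\rho$. For small $t$, we have $\Theta(\mathbb D')\subset\mathbb D$.

By Bézout's theorem, each point has at most $J^n$ preimages under $\Theta$ at which $\det D\Theta\ne0$. The sub-mean-value inequality, the area formula and (9.6) now give
$$(\pi\rho^2)^n|\det D\Theta(\xi_0)|^2\le\int_{\mathbb D'}|\det D\Theta|^2\le J^n\operatorname{vol}_{2n}\Theta(\mathbb D')\le Ct^{2c}.$$
Since $D\Theta(\xi_0)=D\chi(\xi_0)$, we obtain $\operatorname{vol}Z\le Ct^{c-n/J}$. Both $c<\lambda$ and $J$ were arbitrary, so (9.5) follows. ∎

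**Proof of Theorem 6.2.** Fix $\kappa\in(0,1/4)$ and $c\in(0,\lambda)$, and put
$$\tau=\varepsilon^\kappa,\quad\ell=\varepsilon^{1-\kappa},\quad t=\varepsilon^{1-3\kappa},\quad S_0=t^{-c},\quad N_0=(\tau/\ell)^n .$$
We show that, along any sequence $\varepsilon\to0$, the following budgets are insufficient:

- $Q=o(S_0)$ for synthesis;
- $Q=o(S_0N_0)$ for non-adaptive abstraction;
- $Q=o(S_0\sqrt{N_0})$ for adaptive abstraction.

Letting $\kappa\to0$ and $c\to\lambda$ then gives the first three bounds. In all three cases, $Q\le\varepsilon^{-2n}$ eventually. Inputs will have no effect on the systems below.

*Step 1: stripes.* Fix an integer $J\ge(2n+1)/\kappa$. Let $\psi:[0,1)\to\{\pm1\}$ be the product of the first $J$ Rademacher functions. It is orthogonal to all polynomials of degree below $J$, as one sees by expanding the argument in binary digits. For $\sigma\in\{\pm1\}^{\mathbb Z^n}$, define
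$$h_\sigma(y)=\sigma_j\,\psi(y_1/\ell-j_1)\qquad\text{on the cell }\ell\,(j+[0,1)^n),\quad j\in\mathbb Z^n .$$

Let $y$ be Gaussian with any mean and covariance $b^2I$, where $b\ge\tau t$. Let $g$ be the density of $y_1$. On each interval of length $\ell$, subtract from $g$ its Taylor polynomial of degree $J-1$. Summing the integral remainders over the cells gives
$$|\mathbb Eh_\sigma(y)|\le\ell^J\!\int|g^{(J)}|\le C(\ell/b)^J\le C\varepsilon^{2n+1}. \tag{9.7}$$

The function $h_\sigma$ is constant on the cubes of a grid with spacing $2^{-J}\ell$. If $b\ge\tau$, then $y$ lies within $\varepsilon$ of a face of this grid with probability at most $C\varepsilon/\ell=o(1)$. Also, each cell has probability at most $1/N_0$.

*Step 2: the systems.* Split $X$ into equal cubic *patches* with side between $t^{1/s}/2$ and $t^{1/s}$. The *core* of a patch is the concentric cube of half its side. Let $b_i$ be a rescaled copy of a fixed smooth bump, supported inside patch $i$ and equal to $1$ on its core. The derivatives of $tb_i$ up to order $s$ are bounded by a constant. Put
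$$\Phi(x)=\big(\phi(x),(tb_i(x))_i\big),\qquad G(x)=\tau\,\Xi\,\Phi(x),$$
where $\Xi$ has $n$ rows and independent standard Gaussian entries. Since $|\Phi(x)|\ge1$, each $G(x)$ is a Gaussian as in Step 1 with $b\ge\tau$.

The system $\Psi_0$ applies an independent copy of $G$ at each step. The system $\Psi_{x^*,\sigma}$ applies $G$ conditioned on $h_\sigma(G(x^*))=1$. Its noise law has density
$$\frac{1+h_\sigma(G(x^*))}{1+\mathbb Eh_\sigma(G(x^*))}\le3$$
with respect to that of $\Psi_0$.

To satisfy Assumption 1, replace $G$ by the zero map whenever $G\notin\mathcal F$. This can happen only if one of the polynomially many entries of $\Xi$ exceeds $1/(C\tau)$ in absolute value. Its probability is smaller than every power of $\varepsilon$. We may therefore compute with the unmodified laws, at the cost of $o(1)$ in every probability below.

Draw $x^*$ uniformly from the union of the cores, which has volume $1$. Draw the signs $\sigma_j$ independently and uniformly. Let $\mathbb P_0$ and $\mathbb P_1$ be the joint laws when the scheme is run on $\Psi_0$ and on $\Psi_{x^*,\sigma}$, respectively.

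*Step 3: informative experiments.* Call an experiment at states $x_1,\dots,x_r$ *informative* if
$$\operatorname{dist}\big(\Phi(x^*),\operatorname{span}\{\Phi(x_1),\dots,\Phi(x_r)\}\big)<t .$$
In that case some $x_j$ lies in the patch of $x^*$, since otherwise the bump coordinate alone contributes $t$ to the distance. Moreover, $\phi(x^*)$ is within $t$ of the span of the $\phi(x_j)$. By Lemma 6.1, a fixed experiment is informative with probability at most $C/S_0$ over $x^*$.

Let $K$ be the number of informative experiments. Under $\mathbb P_0$, the run of the scheme is independent of $x^*$. Hence
$$\mathbb E_0K\le CQ/S_0. \tag{9.8}$$
For a non-adaptive scheme, the same bound holds for $\mathbb E_1K$.

Let $G_z$ be the map drawn in experiment $z$, and put $y_z=G_z(x^*)$. Let $\mathcal O$ consist of $x^*$, the scheme's randomness, all its observations, and the values $y_z$ for informative $z$.

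The states of an experiment are chosen before its map is drawn. Hence, under $\mathbb P_0$ and given $\mathcal O$, the maps $G_z$ are independent, each conditioned only on its own linear measurements. For non-informative $z$, the value $y_z$ is then Gaussian with covariance $b^2I$. Here $b$ is $\tau$ times the distance above, so $b\ge\tau t$.

Take the conditional expectation of the product of the noise densities. By (9.7) and $Q\varepsilon^{2n+1}\to0$,
$$\frac{d\mathbb P_1}{d\mathbb P_0}(\sigma,\mathcal O)=(1+o(1))\prod_{z\text{ informative}}\big(1+h_\sigma(y_z)\big), \tag{9.9}$$
with a uniform $o(1)$. The same formula holds when $\sigma$ is fixed.

*Step 4: synthesis.* Fix $\sigma\equiv1$ and $\varphi=\{h_\sigma(x(1))=1\}$, and let $Q=o(S_0)$. By (9.8), $\mathbb P_0\{K=0\}\to1$. By (9.9), the two laws of $\mathcal O$ are then at total variation distance $o(1)$.

By Step 1, a correct certificate has $v(x^*)\le\frac12+o(1)$ for $\Psi_0$, and $v(x^*)\ge1-\delta-o(1)$ for $\Psi_{x^*,\sigma}$. These events are disjoint because $\delta<1/2$. Each would need probability at least $1-\beta-o(1)$ under nearly equal laws. This contradicts $\beta<1/2$.

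*Step 5: few experiments are informative.* In both abstraction cases, we claim that there is a number $K_0=o(N_0)$ with $\mathbb P_1\{K\le K_0\}\to1$. For a non-adaptive scheme with $Q=o(S_0N_0)$, this follows from Markov's inequality.

For an adaptive scheme with $Q=o(S_0\sqrt{N_0})$, (9.8) gives a number $K_0=o(\sqrt{N_0})$ with $\mathbb P_0\{K\le K_0\}\to1$. Let $\mathcal N$ be the event that $K\le K_0$ and the informative values $y_z$ lie in distinct cells.

Whether experiment $z$ is informative is decided before $G_z$ is drawn. So under $\mathbb P_0$, each informative $y_z$ falls in any given cell with conditional probability at most $1/N_0$. A collision among the first $K_0$ of them has probability at most $K_0^2/N_0$. Thus $\mathbb P_0(\mathcal N)\to1$.

Under $\mathbb P_0$, the signs are independent of $\mathcal O$. On $\mathcal N$, the product in (9.9) has mean one over the signs. Hence $\mathbb P_1(\mathcal N)\to1$, which proves the claim.

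*Step 6: few informative experiments do not suffice.* Let $\hat p$ be the output row at $\Pi(x^*)$ for a fixed input. It is determined by $\mathcal O$. Let $\chi$ equal $0$ on the cells containing an informative $y_z$, and $h_\sigma$ elsewhere.

Suppose $K\le K_0$. By Step 1 and the density bound in Step 2, $\chi$ equals $1$ on the whole $\varepsilon$-neighborhood of a fresh successor of $x^*$ under $\Psi_{x^*,\sigma}$, with probability $1-o(1)$. A correct abstraction therefore has
$$\int\chi\,d\hat p\ge1-2\delta-o(1)>0 .$$

Now flip the signs of all cells that contain no informative $y_z$. This preserves $\mathbb P_0$ and the product in (9.9), and it negates the integral. So the integral is positive with $\mathbb P_1$-probability at most $\frac12+o(1)$. With Step 5, this contradicts a success probability of at least $1-\beta$.

*Step 7: affine systems.* For $r=1$, use $\Phi(x)=(1,x)$ and take $x^*$ uniform on $X$. An informative experiment then has $\|x_1-x^*\|\le2t$. Hence (9.8) holds for every $c<n=\lambda$. Nothing else changes, and all maps are affine.

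*Step 8: the last bound.* Now use patches of side about $C_2\varepsilon^{1/s}$, with bumps $b_i$ as before. Let $\varsigma$ be uniform on $10\varepsilon\mathbb Z^n\cap[-\frac12,\frac12]^n$, and let $e_1$ be the first unit vector. Put
$$f(x,u,\varsigma)=\varsigma+2\varepsilon\sum_i\sigma_{i,\varsigma}\,b_i(x)\,e_1,$$
with independent uniform signs $\sigma_{i,\varsigma}$. Assumption 1 holds if $C_2$ is large and $\varepsilon$ is small. The number of signs is of order $\varepsilon^{-n-n/s}$.

After each experiment, reveal $\varsigma$ and the at most $r$ signs involved. The unrevealed signs remain independent and uniform. Suppose $Q=o(\varepsilon^{-n-n/s})$, and choose a patch $i$ uniformly at random. With probability tending to one, only an $o(1)$ fraction of its signs has been revealed.

Let $\hat p$ be the output row used for the center of this patch. For each unrevealed $\sigma_{i,\varsigma}$, set $\chi=\pm\sigma_{i,\varsigma}$ on the closed $\varepsilon$-ball about $\varsigma\pm2\varepsilon e_1$. Set $\chi=0$ elsewhere. These balls are disjoint.

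As in Step 6, a correct abstraction has $\int\chi\,d\hat p\ge1-2\delta-o(1)>0$. By the symmetry of the unrevealed signs, the integral is positive with probability at most $1/2$. This contradiction proves the last bound. ∎

**Proof of Theorem 4.1.** The upper bounds follow from Theorems 5.2 and 5.4 together with Lemma 3.3. The lower bounds are Theorem 6.2. ∎
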